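# How Accurate Can Online Sketching Hashing Be? Near-Tight Bounds on the Code Error under an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online Sketching Hashing (OSH) and its accelerated form FROSH learn $r$ hash bits from a $d$-dimensional stream in $O(d\ell)$ space. They aim to imitate batch PCA hashing, but their analyses bound a covariance error that this space does not allow us to improve. We study the codes themselves, measuring the fraction of bits that differ from the batch codes. Each point is weighted by the relative length of its principal projection. Suppose that the $r$-th eigenvalue is at least a $1/(3\ell)$ fraction of the total variance and the $r$-th eigengap is at least a $1/\kappa$ fraction, where $3\le r\le \ell\le d/64$ and $12r\le\kappa\le\sqrt{d\ell}$. We prove that the best error attainable in one pass is $(\kappa/\ell)\sqrt{r/d}$, up to logarithmic factors and the word length. In contrast, OSH, FROSH and every deterministic sketch of this size have worst-case error $\Omega(\min\{1,\kappa/\ell\})$. Their accuracy can therefore be improved by a factor of about $\sqrt{d/r}$, and by no more. Our method runs in nearly linear expected time once the stream has $(d\ell)^{3/2}$ rows.

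## 1 INTRODUCTION

PCA hashing projects centered data onto its $r$ leading principal directions, rotates the result at random, and keeps the signs. On a stream, the covariance matrix may be too large to store. OSH [13] replaces it by a Frequent Directions (FD) sketch with $\ell$ rows [14]. FROSH, due to Chen, King and Lyu [3], saves time by compressing each block of rows with an independent Subsampled Randomized Hadamard Transform (SRHT) before FD sees it.

Both methods are justified by their covariance error, on the premise that a good sketch yields good hash functions [3, Remark 4]. By that measure there is little room for improvement, because the FD guarantee already requires $\Omega(d\ell)$ bits [10].

However, covariance error is measured in the worst direction, whereas a hash function is evaluated on a database and on queries. An error spread over all $d$ dimensions is nearly invisible to any fixed point. We determine how much can be gained from this distinction. Under the conditions in the abstract, our contributions are the following.

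- First, we give a one-pass method that uses $\widetilde O(d\ell)$ words and has code error $(\kappa/\ell)\sqrt{r/d}$. It returns ordinary hyperplane hash functions, and it works even when the eigengap is far below the covariance error of FD.
- Second, we prove a matching lower bound for all randomized one-pass algorithms with a small constant times $d\ell$ bits. The bound allows arbitrary hash functions and unlimited computation.
- Third, we show that deterministic sketches of this size have error $\Omega(\min\{1,\kappa/\ell\})$. Explicit, arbitrarily long streams force the same error on OSH and FROSH.

Section 2 defines the problem and reviews earlier work. Section 3 presents the method, states all three results, and proves the upper bound. Section 4 constructs the hard streams, and Section 5 concludes.

**Notation.** The stream consists of the rows $a^1,\dots,a^n$ of $A\in\mathbb R^{n\times d}$, with mean $\mu$. The matrix $C=(A-\mu)^T(A-\mu)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, trace $F>0$ and gap $g=\lambda_r-\lambda_{r+1}$. Let $P$ project onto its top $r$ eigenvectors. A *principal basis* is a matrix $W\in\mathbb R^{d\times r}$ with $WW^T=P$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $[M;M']$ for vertical stacking, and $\mathrm{sym}(M)=(M+M^T)/2$. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

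## 2 RELATED WORK

### 2.1 ONLINE SKETCHING HASHING AND ITS CODE ERROR

Let $h_W(x)=\mathrm{sgn}((x-\mu)W)\in\{\pm1\}^r$. The batch method uses $h_{W\Upsilon}$, where $W$ is a principal basis and $\Upsilon$ is a uniformly random orthogonal matrix. For any $h:\mathbb R^d\to\{\pm1\}^r$, we define the *code error*

$$
\mathrm{err}_A(h)=\min_W\frac1{nr}\sum_{i=1}^n\rho(a^i)\,\mathrm{Ham}\big(h(a^i),h_W(a^i)\big),\qquad \rho(x)=\frac{\|(x-\mu)P\|}{\|x-\mu\|}. \tag{1}
$$

Here $\mathrm{Ham}$ is the Hamming distance, $\rho(\mu)=0$, and the minimum is over principal bases. The weight discounts points almost orthogonal to the principal subspace, whose batch codes are unstable. We consider the class

$$
\mathcal A(\ell,\kappa)=\{A:\ \lambda_r\ge F/(3\ell),\ \ g\ge F/\kappa\}.
$$

The first condition follows from the second when $\kappa\le3\ell$.

**Lemma 1.** *Let $W$ be a principal basis, and suppose that $\|(a^i-\mu)(\widehat W-W)\|\le\epsilon\|a^i-\mu\|$ for all $i$. Then $\mathbb E_\Upsilon\,\mathrm{err}_A(h_{\widehat W\Upsilon})\le\epsilon$.*

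*Proof.* Compare with $h_{W\Upsilon}$. A point with $\rho\le\epsilon$ contributes at most $\epsilon$ to the average. For any other point, the two projections form an angle of at most $\arcsin(\epsilon/\rho)\le\pi\epsilon/(2\rho)$. Each bit differs with probability equal to this angle divided by $\pi$ [2]. □

### 2.2 COVARIANCE SKETCHING

FD guarantees $\|C-B^TB\|\le2F/\ell$ [14]. The Davis–Kahan theorem [8] and Lemma 1 then give OSH an expected code error of $O(\kappa/\ell)$. The bound stated for FROSH reaches the same order, up to logarithms, when $n=\Omega((d\ell)^{3/2})$ and its blocks have similar norms [3].

Later work reduces the running time or distributes the computation [4, 11]. Ghashami and Abdullah [9] also use FD for binary coding. Sharan, Gopalan and Wieder [19] derive pointwise guarantees for PCA anomaly scores from covariance error, and average guarantees from random projection. We know of no earlier improvement on the rate $\kappa/\ell$ for hash codes in this space.

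Our lower bounds adapt a pattern used by Woodruff [22] and Price and Xun [18], in which late rows make the top eigenspace reveal information about early rows. Here that information must be read from hash bits, at eigengaps too small for ordinary perturbation theory.

### 2.3 ASYMMETRIC MEASUREMENTS

Our method combines several existing ideas. Linear sketches of matrix products appear in [16], and rank-one measurements in [1, 6]. Correcting a crude estimate by an unbiased estimate of its residual is used in [15, 23]. Koltchinskii and Lounici [12] use independent copies to correct the scale of an eigenvector.

The closest analytical work is by Chen, Cheng and Fan [5] and Cheng, Wei and Chen [7]. They showed that leaving a noisy matrix unsymmetrized reduces bias and permits very small eigengaps. Their results concern low-rank matrices with independent noise entries, and they lose powers of the rank and condition number. We need full-rank matrices, dependent noise entries and the sharp factor $\sqrt r$. Lemma 2 provides these.

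## 3 RESIDUAL SKETCHING HASHING

### 3.1 MOTIVATION, METHOD AND RESULTS

A sample of $\ell$ rows approximates $C$ to within about $F/\sqrt\ell$ in Frobenius norm. The same space also holds $d\ell$ scalar measurements of the residual. These estimate any fixed bilinear form of unit vectors to within about $F/(\ell\sqrt d)$. The difficulty is to keep this accuracy through the nonlinear step of extracting an eigenspace.

We center online as in [13], one row at a time. Let $\mu_i$ be the mean of the first $i$ rows. Put $u^1=0$ and $u^i=\sqrt{(i-1)/i}\,(a^i-\mu_{i-1})$, so that $C=\sum_i(u^i)^Tu^i$. Let $F_i=\sum_{j\le i}\|u^j\|^2$. For a failure probability $\delta\le1/2$ and a large absolute constant $c_1$, set

$$
L=\lceil c_1\log(nd/\delta)\rceil,\qquad \ell'=\ell L^8,\qquad S=d\ell'.
$$

An upper bound on $n$ suffices here.

---

**Algorithm 1** Residual Sketching Hashing (RSH)

1. For $s=1,\dots,2S$, draw standard Gaussian vectors $\alpha_s,\beta_s\in\mathbb R^d$ and set $y_s=0$. Allocate $\ell'$ row slots.
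2. For each nonzero $u^i$, make the following choices independently.
   - Overwrite each slot by $u^i/\|u^i\|$ with probability $\|u^i\|^2/F_i$.
   - Add $(u^i\alpha_s)(u^i\beta_s)/\pi_i$ to each $y_s$ with probability $\pi_i=\min\{1,\ell'\|u^i\|^2/F_i\}$.
3. Let $B$ be the matrix of slots multiplied by $\sqrt{F/\ell'}$. Define implicitly
$$\widehat C_1=B^TB+\frac1S\sum_{s=1}^S\big(y_s-\alpha_s^TB^TB\beta_s\big)\alpha_s\beta_s^T.$$
Define $\widehat C_2$ likewise from the other $S$ counters.
4. For $a=1,2$, let $\widehat P_a$ be the (oblique) spectral projector of $\widehat C_a$ for its $r$ eigenvalues of largest modulus. Let $Q$ be an orthonormal basis of the range of $\widehat P_1$.
5. Set $\widehat W=Q\,[\mathrm{sym}(Q^T\widehat P_2Q)]^{-1/2}$ and return $h_{\widehat W\Upsilon}$.

---

The columns of $\widehat W$ need not be orthonormal. Step 5 instead makes their projections onto the principal subspace nearly orthonormal.

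**Theorem 1 (RSH).** *Let $r\le\ell<d$, $\kappa\le\sqrt{d\ell}$ and $\epsilon=(\kappa/\ell)\sqrt{r/d}$. Fix $A\in\mathcal A(\ell,\kappa)$ and a set $\mathcal X$ of at most $n$ points. With probability at least $1-\delta$, there is a principal basis $W$ such that*

$$
\|(x-\mu)(\widehat W-W)\|\le\epsilon\,\|x-\mu\|\quad\text{for all }x\in\mathcal X. \tag{2}
$$

*When $\mathcal X$ is the data set, this implies $\mathbb E_\Upsilon\,\mathrm{err}_A(h_{\widehat W\Upsilon})\le\epsilon$.*

*The algorithm uses one pass, $\widetilde O(d\ell)$ words and expected time $O(nd)+\widetilde O(d^2\ell(\ell+\kappa))$. Here $\widetilde O$ hides powers of $L$. In the time bound it also hides $\log(F/F_{\min})$, where $F_{\min}$ is the first nonzero $F_i$.*

In the next two theorems, an algorithm is charged only for the bits it retains between rows, and it may output any function $h$.

**Theorem 2 (all algorithms).** *There is an absolute constant $c>0$ with the following property. Let $3\le r\le\ell\le d/64$ and $\kappa\ge12r$. For every one-pass algorithm with at most $cd\ell$ bits of memory and free access to random bits, there is a stream $A\in\mathcal A(\ell,\kappa)$ of length $d^{O(1)}$ on which, with probability at least $1/3$,*

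$$
\mathrm{err}_A(h)\ge c\min\Big\{1,\ \frac\kappa\ell\sqrt{\frac rd}\Big\}.
$$

**Theorem 3 (deterministic sketches, OSH and FROSH).** *Let $r,\ell,d,\kappa$ be as in Theorem 2. Each of the following has code error at least $c\min\{1,\kappa/\ell\}$, with probability at least $1/3$, on some stream in $\mathcal A(\ell,\kappa)$.*

*(a) Any one-pass algorithm that updates at most $cd\ell$ bits deterministically, even if its output step is randomized.*

*(b) OSH, and FROSH with any block length, at sketch size $\ell$. We use input chunks of even length and assume that the choice of singular vectors depends only on $B^TB$. The stream can be arbitrarily long, with all row norms within a factor of two.*

**Remark 1.** As in the literature on FD [10], upper bounds count words in exact arithmetic and lower bounds count bits. Our optimality claims follow this convention and ignore logarithmic factors.

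**Remark 2.** The experiments in [3] use $\ell=2r$. At that size, FROSH can have constant code error already at $\kappa=12r$. With logarithmically more space, RSH has error at most $\kappa/(2\sqrt{dr})$ on $\mathcal A(2r,\kappa)$ for all $\kappa\le\sqrt{2dr}$. Beyond that range, Theorem 2 gives constant error for every algorithm.

**Remark 3.** Since $\ell,\kappa\le\sqrt{d\ell}$, RSH takes $\widetilde O(nd)$ expected time whenever $n\ge(d\ell)^{3/2}$. This is the stream length at which the error bound in [3] reaches that of OSH.

### 3.2 IMPLEMENTATION

The Gaussian vectors are too large to store. Our analysis uses only polynomials of degree at most $8L^2$ in their entries, so $8L^2$-wise independence suffices.

To obtain it, draw a polynomial with $8L^2$ independent uniform coefficients in $[0,1)$. Evaluate it modulo one at the integer index of an entry, and apply the Gaussian quantile function. Any $8L^2$ entries are independent, because a nonsingular integer Vandermonde matrix preserves the uniform measure on the torus. We use independent seeds for $\widehat C_1$ and $\widehat C_2$.

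In step 2, geometric skips list the slots and counters to be updated. Each update costs $\widetilde O(d)$. Since $\sum_i\|u^i\|^2/F_i\le1+\log(F/F_{\min})$, the expected number of updates is $\widetilde O(S\ell')$. The pass therefore costs $O(nd)+\widetilde O(d^2\ell^2)$.

For step 4, we run $\lceil L^2\kappa/r\rceil$ steps of orthogonal iteration on each of $\widehat C_1$, $\widehat C_2$ and $\widehat C_2^T$, starting from a Gaussian $d\times r$ matrix. If $Q_2$ and $Q_2'$ are orthonormal bases of the last two dominant subspaces, then

$$
\widehat P_2=Q_2(Q_2'^TQ_2)^{-1}Q_2'^T. \tag{3}
$$

One iteration takes $\widetilde O(Sdr)$ time and $\widetilde O(d\ell)$ space, so this stage costs $\widetilde O(d^2\ell\kappa)$. We verify convergence in the proof of Theorem 1.

### 3.3 ERROR ANALYSIS

We use two concentration inequalities.

**Theorem 4 ([17]).** *Let $Y_i$ be independent centered vectors in a Hilbert space, with $\|Y_i\|\le b$ and $\sum_i\mathbb E\|Y_i\|^2\le v$. Then $\mathbb P(\|\sum_iY_i\|\ge t)\le2\exp(-t^2/(2v+2bt/3))$.*

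**Theorem 5 ([20]).** *Let $M_s$ be fixed $r\times r$ matrices, let $\varepsilon_s$ be independent random signs, and put $v=\max\{\|\sum M_sM_s^T\|,\|\sum M_s^TM_s\|\}$. Then $\mathbb P(\|\sum\varepsilon_sM_s\|\ge t)\le2re^{-t^2/(2v)}$. In particular, the $L^m$ norm of $\|\sum\varepsilon_sM_s\|$ is at most $c\sqrt{v(m+\log r)}$.*

The constants $c$ below do not depend on $c_1$. We may therefore assume that $L$ exceeds any fixed constant and that $S\le e^L$.

**Row sampling.** Each counter equals $y_s=\alpha_s^TC_s\beta_s$, where $C_s$ is the sum of $(u^i)^Tu^i/\pi_i$ over the rows selected for that counter. Both $C_s-C$ and $B^TB-C$ are sums of independent centered matrices. They satisfy Theorem 4 in Frobenius norm with $b=2F/\ell'$ and $v=F^2/\ell'$. For the average $\bar C$ of the $C_s$ in either half, both parameters are divided by $S$.

Set $\tau=cLF/\sqrt{\ell'}$ and $\sigma=\tau/\sqrt S$. With probability at least $1-\delta/4$,

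$$
\|C_s-B^TB\|_F\le\tau\ \text{ for all }s,\qquad \|\bar C-C\|_F\le\sigma\ \text{ for both halves}. \tag{4}
$$

We condition on a sampling outcome satisfying (4), so that only the Gaussian vectors remain random. Consider one half and put $E_s=C_s-B^TB$. Then

$$
\widehat C=\bar C+N,\qquad N=\frac1S\sum_s\big(\alpha_s\alpha_s^TE_s\beta_s\beta_s^T-E_s\big).
$$

Define $\|R\|_{(r)}=\max\{\|R\|,\|R\|_F/\sqrt r\}$. This equals $\|R\|$ when $R$ has rank at most $r$. The next lemma bounds products involving $N$ by comparing them with the same products in dimension $r$.

**Lemma 2.** *Let $\eta=cL^5\sigma\sqrt r$. For $1\le j\le L$ and fixed complex matrices $R_0,\dots,R_j$ of compatible sizes,*

$$
\big(\mathbb E\|R_0NR_1N\cdots NR_j\|^{2L}\big)^{1/(2L)}\le\eta^j\prod_{i=0}^j\|R_i\|_{(r)}.
$$

*Proof.* By scaling, assume $\tau=1$ and $\|R_i\|_{(r)}=1$. Let $M$ be the product and put $m=2Lj$. We bound $\mathbb E\,\mathrm{Tr}(MM^*)^L$. This trace is a polynomial of degree at most $4m\le8L^2$, so we may treat the Gaussian entries as fully independent.

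Expand the $m$ occurrences of $N$ and $N^T$ over their indices $s$. If we ignore the centering terms $-E_s$, each summand is a product of scalar forms of the types

$$
\alpha^TE_s\beta,\qquad \beta^TR_i\alpha\ \ (0<i<j),\qquad \alpha^TR_0^*R_0\alpha',\qquad \beta^TR_jR_j^*\beta',
$$

and their conjugates. By Wick's formula, its expectation is a sum over pairings of occurrences of the same Gaussian vector. By inclusion–exclusion, the centering terms delete exactly those pairings in which all four vectors of some factor $\alpha_s\alpha_s^TE_s\beta_s\beta_s^T$ are paired within that factor.

A pairing joins the forms into cycles. Each cycle contributes the trace of a product of its matrices, possibly transposed or conjugated. Since an $\alpha$ is never paired with a $\beta$, a cycle of length one consists of $R_0^*R_0$ or $R_jR_j^*$. Its trace is at most $r$.

In a longer cycle, bound any two matrices in Frobenius norm and the others in spectral norm. Thus a cycle containing $e$ residuals $E_s$ has absolute value at most

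$$
r\ \text{ if }e=0,\qquad \sqrt r\ \text{ if }e=1,\qquad 1\ \text{ if }e\ge2. \tag{5}
$$

Now form the same expression in dimension $r$, with every $R_i$ replaced by $I_r$ and every $E_s$ by $E_\circ=r^{-1/2}I_r+e_1e_1^T$. Call the resulting noise matrix $N_\circ$. The admissible pairings are unchanged. Each cycle contributes $\mathrm{Tr}\,E_\circ^e$, which is at least the corresponding value in (5). Comparing term by term gives

$$
\mathbb E\,\mathrm{Tr}(MM^*)^L\le\mathbb E\,\mathrm{Tr}\big(N_\circ^j(N_\circ^j)^T\big)^L\le r\,\mathbb E\|N_\circ\|^m.
$$

To bound the last moment, symmetrize and apply Theorem 5 conditionally to $M_s=(\alpha_s^TE_\circ\beta_s)\alpha_s\beta_s^T$. The resulting $\sqrt v$ is at most

$$
\max_s|\alpha_s^TE_\circ\beta_s|\cdot\max_s\|\beta_s\|\cdot\|[\alpha_1,\dots,\alpha_S]\|
$$

plus the analogous product with $\alpha$ and $\beta$ exchanged. We have $\|E_\circ\|_F\le2$ and $r\le S\le e^m$. Standard Gaussian moment bounds therefore give the three factors $L^{3m}$ norms at most $cm$, $c\sqrt{rm}$ and $c\sqrt{Sm}$. By Hölder's inequality,

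$$
(\mathbb E\|N_\circ\|^m)^{1/m}\le cm^{5/2}\sqrt{r/S}.
$$

The claim follows from $m\le2L^2$ and $r\le e^L$. □

Let $\bar g$ and $\nu$ be the width and midpoint of the $r$-th eigengap of $\bar C$. Our parameters satisfy $d^{-3/2}\le\epsilon\le1$ and

$$
\eta\le\frac c{L^2}\,\frac F\ell\sqrt{\frac rd},\qquad \frac\sigma g\le\frac\eta g\le\frac{c\,\epsilon}{L^2}. \tag{6}
$$

Together with (4), these bounds give $\bar g\ge g/2$, $\mathrm{Tr}\,\bar C\le2F$ and $F/(7\ell)\le\nu\le2F/r$.

**Lemma 3.** *(i) Except with probability $2e^{-2L}$, the matrix $\widehat C$ has exactly $r$ eigenvalues of modulus greater than $\nu$, and $\|(zI-\widehat C)^{-1}\|\le cd^3/\nu$ whenever $\big||z|-\nu\big|\le\bar g/8$.*

*(ii) Fix $U$ and $V$ with at most $r$ columns each. Except with a further probability $2e^{-2L}$,*

$$
\|U^T(\widehat P-P)V\|\le\frac\epsilon{100}\|U\|\|V\|,\qquad \|(\widehat P-P)V\|\le\frac12\|V\|.
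$$

*Proof.* Put $R(z)=(zI-\bar C)^{-1}$ and consider the wider annulus $\big||z|-\nu\big|\le\bar g/4$. An eigenvalue of $\bar C$ below $\nu/2$ contributes at most $16/\nu^2$ to $\|R\|_F^2$. Since $\bar C\succeq0$, there are at most $4F/\nu\le28\ell$ other eigenvalues, and each contributes at most $16/\bar g^2$. Using $\kappa^2\le d\ell$, we obtain

$$
\|R\|_F^2\le \frac{c(d\ell^2+\ell\kappa^2)}{F^2}\le\frac{c\,d\ell^2}{F^2}.
$$

Also $\|R\|\le c\kappa/F$. Hence $\|R\|_{(r)}\le\phi:=c(\ell/F)\sqrt{d/r}$ on this annulus, and (6) gives $\eta\phi\le c/L^2$.

Define $\Psi=(RN)^L$ and $\Sigma=\sum_{j=0}^{L-1}(RN)^jR$. By Lemma 2, at each $z$ the $L^{2L}$ norms of $\|\Psi\|$ and $\|\Sigma\|$ are at most $\sqrt d(\eta\phi)^L$ and $2\phi$.

Both functions are analytic. Cauchy's formula bounds their suprema on the narrower annulus by boundary integrals over the wider one, losing a factor $c\nu/\bar g\le c\kappa$. By Minkowski's and Markov's inequalities, except with probability $2e^{-2L}$,

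$$
\sup\|\Psi\|\le c\kappa\sqrt d\,(\eta\phi)^L\le e^{-2L},\qquad \sup\|\Sigma\|\le c\kappa\phi\le cd^3/\nu.
$$

Thus $I-tRN$ is invertible on the narrower annulus for all $t\in[0,1]$. No eigenvalue of $\bar C+tN$ crosses that annulus as $t$ varies. Moreover, $\widehat R=(zI-\widehat C)^{-1}$ equals $(I-\Psi)^{-1}\Sigma$. This proves (i).

Let $\bar P$ be the top-$r$ projector of $\bar C$. Then

$$
\widehat P-\bar P=-\frac1{2\pi\mathrm i}\oint_{|z|=\nu}\Big(\sum_{j=1}^{L-1}(RN)^jR+\Psi\widehat R\Big)\,dz. \tag{7}
$$

The last term contributes at most $cd^3e^{-2L}\le\epsilon/L^2$. At $z=\nu e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$, we have $\|R\|^{-1}\ge\max\{\bar g/2,\nu|\vartheta|/\pi\}$. It follows that

$$
\oint\|R\|^2\,|dz|\le c/g,\qquad \oint\|R\|\,|dz|\le cL.
$$

Normalize $\|U\|=\|V\|=1$, so that $\|U^TR\|_{(r)}$ and $\|RV\|_{(r)}$ are at most $\|R\|$. By Lemma 2, the finite sum in (7), placed between $U^T$ and $V$, has $L^{2L}$ norm at most

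$$
\frac cg\sum_{j\ge1}\eta^j\phi^{j-1}\le\frac{c\,\epsilon}{L^2}.
$$

With only $V$ on the right, the bound is $cL\sum_{j\ge1}(\eta\phi)^j\le c/L$. Finally, Davis–Kahan gives $\|\bar P-P\|\le c\sigma/g$. Markov's inequality now proves (ii). □

*Proof of Theorem 1.* Suppose first that step 4 is exact. Fix a principal basis $W_0$ and put $Z=\widehat P_1W_0$. Apply Lemma 3 with $V=W_0$, taking for $U$ the matrix $W_0$ and each vector $(x-\mu)^T$ with $x\in\mathcal X$. This gives

$$
\|Z-W_0\|\le\tfrac12,\qquad \|W_0^TZ-I\|\le\tfrac\epsilon{100},\qquad \|(x-\mu)(Z-W_0)\|\le\tfrac\epsilon{100}\|x-\mu\|.
$$

In particular, $Z$ spans the range of $\widehat P_1$, so $Q=ZM$ for an invertible $M$.

Given the row samples, $Z$ is independent of $\widehat P_2$. Apply Lemma 3 to the second half with $U=V=Z$. Since $Z^TPZ=(W_0^TZ)^T(W_0^TZ)$, the matrix $\Omega=\mathrm{sym}(Z^T\widehat P_2Z)$ satisfies $\|\Omega-I\|\le\epsilon/10$. Hence $\|\Omega^{-1/2}-I\|\le\epsilon/10$ as well. Now

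$$
\widehat W=Z\Omega^{-1/2}O,\qquad O=\Omega^{1/2}M(M^T\Omega M)^{-1/2},
$$

and $O$ is orthogonal. Therefore $W=W_0O$ satisfies (2) with $\epsilon/8$ in place of $\epsilon$. All applications of Lemma 3 together fail with probability at most $cne^{-2L}\le\delta/4$.

It remains to check the iteration of Section 3.2. Let $\nu_\pm=\nu\pm\bar g/8$. For either half, write $\widehat P=QY^T$ and $\widehat CQ=Q\Theta$ with $Q$ orthonormal. Integrating $z^t\widehat R$ over $|z|=\nu_-$ and $z^{-t}\widehat R$ over $|z|=\nu_+$ gives

$$
\|\widehat C^t(I-\widehat P)\|\le cd^3\nu_-^t,\qquad \|\Theta^{-t}\|\le cd^3\nu_+^{-t}.
$$

For a Gaussian start $G$, the matrix $\widehat C^tG$ has the same range as

$$
Q+\widehat C^t(I-\widehat P)\,G\,(Y^TG)^{-1}\Theta^{-t}.
$$

Since $Y^TQ=I$, we have $\sigma_{\min}(Y)\ge1$. Thus $\|G\|\|(Y^TG)^{-1}\|\le e^L$ except with probability $\delta/12$. Because $\bar g/\nu\ge r/(4\kappa)$, the second term has norm at most $e^{-cL^2}$ when $t\ge L^2\kappa/r$. The same argument applies to $\widehat C_2^T$.

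The inverse in (3) has norm $\|\widehat P_2\|\le cd^3$, and the matrix inverted in step 5 satisfies $M^T\Omega M\succeq0.4I$. The iteration errors therefore change $\widehat W$, up to a right rotation, by less than $\epsilon/2$. This proves (2). Lemma 1 gives the code error, and Section 3.2 gives the costs. □

## 4 HARD STREAMS

### 4.1 READING AN EIGENSPACE FROM HASH BITS

Our hard streams end with many *probe* rows, whose codes reveal a small tilt of the principal subspace. Let $\Xi$ be a multiset of unit row vectors in $\mathbb R^{2r}$ that is closed under negation and has isotropic second moment. Given $K\in\mathbb R^{2r\times d}$ with $\|K\|\le1$, the probes for $K$ are the rows $\xi K$ with $\xi\in\Xi$. We repeat them equally often and apply a common scaling so that they contribute $K^TK$ to the covariance.

We say that a stream has *tilt* $J\in\mathbb R^{r\times r}$ if its principal bases satisfy

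$$
KW=[M;JM],\qquad \sigma_{\min}(M)\ge\tfrac12,\qquad \|J\|\le1.
$$

Changing the principal basis rotates $M$ and leaves $J$ unchanged.

**Lemma 4.** *For $r\ge3$ and $0<\theta\le1$, there is such a multiset $\Xi$ of size $(r/\theta)^{O(1)}$ with the following property. Let $A$ and $A'$ be zero-mean streams containing the same probes, which form at least half of each stream. If their tilts satisfy*

$$
\|J-J'\|_F^2\ge\theta r\|J-J'\|>0,
$$

*then $\mathrm{err}_A(h)+\mathrm{err}_{A'}(h)\ge c\theta$ for every $h$.*

*Proof.* Take any principal bases $W$ and $W'$. Let $v_k,v_k',m_k$ be the $k$-th columns of $KW,KW',M$, all of norm at most one. The matrix $[-J',I]$ annihilates $v_k'$ and has norm at most $\sqrt2$. Hence the angle $\vartheta_k$ between $v_k$ and $v_k'$ is at least $\|(J-J')m_k\|/\sqrt2$. Summing gives

$$
\sum_k\vartheta_k\ge\frac{\|(J-J')M\|_F^2}{\sqrt2\,\|J-J'\|}\ge\frac{\theta r}{4\sqrt2}. \tag{8}
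$$

For a uniform unit vector $\xi$ and a small absolute constant $c_0$, consider the event

$$
(\xi v_k)(\xi v_k')<0,\qquad \|\xi KW\|\ge c_0,\qquad \|\xi KW'\|\ge c_0. \tag{9}
$$

The first condition has probability $\vartheta_k/\pi$. It depends only on the direction of the projection of $\xi$ onto a plane containing $v_k$ and $v_k'$.

The range of $KW$ contains an $(r-2)$-dimensional subspace orthogonal to that plane. The squared length of the projection of $\xi$ onto this subspace has law $\mathrm{Beta}(\frac{r-2}2,\frac{r+2}2)$, independently of the first condition. It exceeds $4c_0^2$ with probability at least $3/4$, uniformly in $r\ge3$. Since $\sigma_{\min}(KW)\ge1/2$, the second condition then holds. The same reasoning applies to $W'$, so (9) has probability at least $\vartheta_k/(2\pi)$.

Sets defined by three quadratic inequalities in $\mathbb R^{2r}$ have VC dimension $O(r^2)$. By uniform convergence [21], some multiset of $(r/\theta)^{O(1)}$ unit vectors approximates all their probabilities to within $\theta/100$. Any union of orthogonal images of this multiset does so too. To obtain $\Xi$, take its images under all cyclic coordinate shifts, followed by the sign patterns in $2r$ columns of a Hadamard matrix of order at most $4r$, and by $\pm I$. The signs cancel the off-diagonal second moments, and the shifts equalize the diagonal ones.

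At a probe satisfying (9), bit $k$ of $h$ disagrees with $h_W$ or with $h_{W'}$, and both weights in (1) are at least $c_0$. Averaging over the probes and using (8) proves the lemma. □

We also need two standard facts about random orthogonal matrices.

**Lemma 5.** *(a) A $q\times q$ block matrix of independent Haar elements of $O(r)$ has expected norm at most $2\sqrt{3q}$.*

*(b) There are at least $\max\{2,e^{bk^2/24}\}$ tuples in $O(k)^b$ such that any two satisfy $\sum_j\|O_j-O_j'\|_F^2>bk$.*

*Proof.* Write a $k\times k$ Gaussian matrix as $\Gamma=O|\Gamma|$. Then $O$ is Haar and $\mathbb E[\Gamma\mid O]=\gamma_kO$, where $\gamma_k=\mathbb E\,\mathrm{Tr}|\Gamma|/k$. We have $\mathbb E\,\mathrm{Tr}|\Gamma|^2=k^2$ and $\mathbb E\,\mathrm{Tr}|\Gamma|^4=k^2(2k+1)$, so Hölder's inequality gives $\gamma_k\ge\sqrt{k/3}$.

A $qr\times qr$ Gaussian matrix has expected norm at most $2\sqrt{qr}$, and (a) follows by Jensen's inequality. Jensen's inequality also gives $\mathbb E\exp(t\sum_j\mathrm{Tr}\,O_j)\le e^{3bt^2/2}$. Hence $\mathbb P(\sum_j\mathrm{Tr}\,O_j\ge bk/2)\le e^{-bk^2/24}$. This bounds the measure of a ball of squared radius $bk$, so a maximal separated set proves (b). □

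### 4.2 ARBITRARY ALGORITHMS

*Proof of Theorem 2.* We turn an accurate algorithm into a one-way protocol in which Bob recovers any requested symbol of Alice's input. Put

$$
q=\lceil\ell/r\rceil,\qquad k=qr,\qquad b=\lfloor d/(2k)\rfloor-1.
$$

By Lemma 5(b), there is a set $\mathcal O\subset O(r)$ of size at least $\max\{2,e^{r^2/24}\}$ whose pairwise squared distances exceed $r$.

**Alice's rows.** Alice holds $bq^2$ independent uniform symbols from $\mathcal O$. She multiplies each on the left by its own public Haar matrix. She arranges the products into $b$ block matrices of size $k\times k$ and divides by $100\sqrt q$, obtaining $Y_1,\dots,Y_b$. By Lemma 5(a), each $Y_j$ is a contraction with probability at least $0.96$.

If $Y_j$ is a contraction, let $U_j\in O(2k)$ be an orthogonal dilation with upper-left block $Y_j$. Otherwise let $U_j=I$. The matrix

$$
X=2^{-1/2}\,[\,I_{2k},\ b^{-1/2}U_1,\ \dots,\ b^{-1/2}U_b\,]
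$$

has orthonormal rows. Pad it with zeros to width $d$, and put $\Pi=X^TX$ and $\Delta=1/(4q)$. Alice streams the rows of $\pm\sqrt{\Delta/2}\,X$, which contribute $\Delta\Pi$. She sends the memory state to Bob.

**Bob's rows.** Suppose that Bob wants the symbol in block $(i,i')$ of $Y_j$, and that $Y_j$ is a contraction. Let $V_1$ select the $r$ coordinates of block $i$ in the identity part of $X$. Let $V_2$ select those of block $i'$ in the part $U_j$. With $V=[V_1,V_2]$,

$$
V^T\Pi V=\begin{bmatrix}\frac12I&sO\\ sO^T&\frac1{2b}I\end{bmatrix},\qquad s=\frac1{200\sqrt{bq}},
$$

where $O$ is the requested symbol multiplied by its public rotation. Define

$$
\Delta'=\frac\Delta{1-\Delta},\qquad \omega=\Delta's,\qquad t=\min\Big\{\frac18,\frac{\kappa\omega}{10r}\Big\}.
$$

Then $t\ge\omega$ and $\omega=\Theta((r/\ell)\sqrt{r/d})$, so $t$ has the order claimed in the theorem. Set

$$
p_1=1+\frac{\Delta'}2+\omega t,\qquad p_2=1+\frac{\Delta'}{2b}+\frac\omega t,\qquad \Lambda=\mathrm{diag}(p_1^{-1}I_r,\ p_2^{-1}I_r).
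$$

Both $p_1$ and $p_2$ lie in $[1,3]$, and neither depends on Alice's input. Bob appends the probes of Lemma 4 for $K=\Lambda^{1/2}V^T$ and $\theta=t/4$, repeated until they form at least half of the stream. The stream has length $d^{O(1)}$ and mean zero, with

$$
C=\Delta\Pi+V\Lambda V^T,\qquad F\le5r/2.
$$

**The spectrum.** For $z>\Delta$, define

$$
H(z)=\Lambda^{-1}-V^T(zI-\Delta\Pi)^{-1}V.
$$

The matrices $H(z)$ and $zI-C$ are the two Schur complements of the block matrix $[zI-\Delta\Pi,\,V;\ V^T,\,\Lambda^{-1}]$, whose diagonal blocks are positive definite. They therefore have equally many negative eigenvalues and equally many zero eigenvalues. Since $(I-\Delta\Pi)^{-1}=I+\Delta'\Pi$,

$$
H(1)=\omega\begin{bmatrix}tI&-O\\-O^T&t^{-1}I\end{bmatrix}.
$$

Its kernel is $\{[u;tO^Tu]:u\in\mathbb R^r\}$, and its other $r$ eigenvalues equal $\omega(t+1/t)$. Hence $\lambda_1=\dots=\lambda_r=1$.

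Let $\gamma=\omega/(4t)\le1/4$. Then

$$
\|H(1-\gamma)-H(1)\|\le\frac{\gamma}{(1-\gamma-\Delta)(1-\Delta)}\le\frac{8\gamma}3<\frac\omega t.
$$

So $H(1-\gamma)$ has at least $r$ positive eigenvalues, which gives $\lambda_{r+1}<1-\gamma$. Consequently $F/g\le10rt/\omega\le\kappa$, and the stream belongs to $\mathcal A(\ell,\kappa)$.

**The tilt.** Suppose $Cw=w$ and put $\zeta=\Lambda V^Tw$. Then $w=(I-\Delta\Pi)^{-1}V\zeta$ and $H(1)\zeta=0$. Thus $\zeta=[u;tO^Tu]$ for some $u$, and

$$
\|w\|\le\tfrac43\|\zeta\|\le2\|u\|,\qquad Kw=[\sqrt{p_1}\,u;\ \sqrt{p_2}\,tO^Tu].
$$

The stream therefore has tilt exactly $J=t'O^T$, where $t'=t\sqrt{p_2/p_1}\in[t/2,1]$. Different requested symbols give $\|J-J'\|_F^2>t'^2r$ and $\|J-J'\|\le2t'$. Lemma 4 thus applies with $\theta=t/4$, whatever Alice's other symbols are.

**Decoding.** Suppose that the algorithm achieves error below a sufficiently small constant times $t$, with probability at least $2/3$, on each of these streams. Bob examines all possible inputs of Alice for which $Y_j$ is a contraction. He selects one that minimizes the code error of the returned $h$. By Lemma 4, he recovers the requested symbol with probability at least $2/3-0.04>0.6$.

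By Fano's inequality, the message carries at least $c\log|\mathcal O|$ bits of information about each symbol, given the public randomness. The symbols are independent, so the message has at least $c\,bq^2r^2=\Omega(d\ell)$ bits. This contradicts the memory bound when the constant in the theorem is small enough. □

### 4.3 DETERMINISTIC SKETCHES, OSH AND FROSH

Here a first-order calculation suffices. Put

$$
\gamma=\frac{6r}\kappa,\qquad \theta=\min\Big\{\frac1{100},\frac\kappa{200\ell}\Big\},\qquad \Delta=\theta\gamma.
$$

Then $\gamma\le1/2$ and $8\ell\Delta\le r/4$. For $V_1,V_2\in\mathbb R^{d\times r}$ with $[V_1,V_2]$ orthonormal, let $K=[V_1^T;\sqrt{1-\gamma}\,V_2^T]$. We use the probes of Lemma 4 with parameter $\theta/108$.

**Lemma 6.** *Let two zero-mean prefixes have covariances $D$ and $D'$, each with norm at most $\Delta$ and trace at most $r$. Suppose that $\sigma_{\min}(V_2^T(D-D')V_1)\ge\Delta/3$. Append the same probes for $K$ to both, so that the probes form at least half of each stream. Then both streams belong to $\mathcal A(\ell,\kappa)$, and the two code errors of any $h$ sum to at least $c\theta$.*

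*Proof.* For $C=K^TK+D$ we have $F\le3r$, $\lambda_r\ge1$ and $g\ge\gamma-\Delta\ge\gamma/2$. This proves membership.

Write $CW=W\Sigma$, where $I\preceq\Sigma\preceq(1+\Delta)I$. Davis–Kahan gives $\|(I-V_1V_1^T)W\|\le\Delta/\gamma=\theta$. Hence $M=V_1^TW$ satisfies $\sigma_{\min}(M)\ge1/2$. Multiplying $CW=W\Sigma$ by $V_2^T$ yields

$$
\gamma V_2^TW=V_2^TDV_1M+V_2^TD(I-V_1V_1^T)W-V_2^TW(\Sigma-I).
$$

Each of the last two terms has norm at most $\theta^2\gamma$. The tilt therefore satisfies

$$
\big\|J/\sqrt{1-\gamma}-V_2^TDV_1/\gamma\big\|\le4\theta^2,
$$

and likewise for $J'$. All singular values of $J-J'$ thus lie in $[\theta/6,3\theta]$, and Lemma 4 applies. □

*Proof of Theorem 3(a).* Let $k=8\ell$ and $b=\lfloor d/k\rfloor-1$. For each tuple in Lemma 5(b), put $X=b^{-1/2}[O_1,\dots,O_b]$. Stream the rows of $\pm\frac12\sqrt\Delta\,[I,X]$, padded with zeros. Their covariance $D=\frac\Delta2[I,X]^T[I,X]$ has norm $\Delta$ and trace $k\Delta\le r$.

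There are $e^{\Omega(d\ell)}$ such prefixes, so two matrices $X\ne X'$ produce the same memory state. We have $\|X-X'\|_F^2>k$ and $\|X-X'\|\le2$. Hence $k<4r+k\,\sigma_r(X-X')^2$, which gives $\sigma_r(X-X')>1/\sqrt2$.

Let $V_1$ and $V_2$ hold the top $r$ left and right singular vectors of $X-X'$, embedded in the two coordinate groups. Then $\sigma_{\min}(V_2^T(D-D')V_1)\ge\Delta/3$, so Lemma 6 applies. The completed streams have the same output distribution. On one of them, the error is therefore at least $c\theta$ with probability at least $1/2$. □

*Proof of Theorem 3(b).* Choose disjoint coordinate blocks $V_1,V_2,V_3$ of dimensions $r,r,4\ell$. The streams $A^+$ and $A^-$ have three parts, with covariances

$$
\tfrac\Delta2(V_1\pm V_2)(V_1\pm V_2)^T,\qquad \Delta V_3V_3^T,\qquad K^TK.
$$

Part 1 repeats suitably scaled columns of $V_1\pm V_2$ as rows, part 2 does the same for $V_3$, and part 3 consists of probes. List the rows in opposite pairs, so that online centering has no effect. The first two parts together have covariances $D^\pm$ with $V_2^T(D^+-D^-)V_1=\Delta I$, as Lemma 6 requires.

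Let $m$ be the block length of FROSH, and make every repetition count a large multiple of $m$. Choose the ratios of these counts so that the mean squared row norms of the three parts are nearly equal. All row norms are then within a factor of two. The probes form the majority, since they carry trace at least $3r/2$ and the other rows carry at most $r/4$.

An SRHT satisfies $\mathbb E\,\Phi^T\Phi=I$, and FROSH draws its transforms independently. By the law of large numbers, the compressed covariance of each part converges in probability to its true covariance as the counts grow. Thus, with probability at least $0.99$, the compressed covariances $D_1$ and $D_2$ of the first two parts satisfy

$$
\|D_1\|\le2\Delta,\qquad \|D_2\|\le1.5\Delta,\qquad \mathrm{Tr}\,D_2\ge3.5\,\ell\Delta. \tag{10}
$$

For OSH there is no compression, and (10) always holds.

Each FD shrinkage replaces $B^TB$ by the positive part of $B^TB-s_tI$ for some $s_t\ge0$. During part 2, this matrix is block diagonal, with one block on $[V_1,V_2]$ and one on $V_3$. The second block receives trace at least $3.5\ell\Delta$. It ends with rank at most $\ell$ and norm at most $1.5\Delta$, and each shrinkage removes trace at most $\ell s_t$. Therefore $\sum_ts_t\ge2\Delta$ during part 2.

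The first block starts part 2 with norm at most $2\Delta$ and receives nothing more, so it is erased. Run the algorithm on $A^+$ and $A^-$ with the same randomness. Through part 2, the two sketch covariances differ only by the reflection $V_2\mapsto-V_2$, so they coincide once the first block is gone. With probability at least $0.99$, the two runs therefore return the same hash function. By Lemma 6, one of the streams has error at least $c\theta$ with probability at least $0.49$. □

## 5 CONCLUSION

On $\mathcal A(\ell,\kappa)$, with $3\le r\le\ell\le d/64$ and $12r\le\kappa\le\sqrt{d\ell}$, the optimal one-pass code error is $(\kappa/\ell)\sqrt{r/d}$, up to logarithmic factors and the word length. Randomness is necessary to reach this rate, and the SRHT compression in FROSH does not reach it.

These results concern agreement with batch codes on streams fixed in advance. We make no claim about retrieval precision, and we have not optimized the logarithmic factors. The optimal error remains open when $\lambda_r\ll F/\ell$, and when $\ell\gg r$ and $\sqrt{d\ell}\ll\kappa\ll\ell\sqrt{d/r}$.

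## References

[1] T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Annals of Statistics*, 2015.

[2] M. S. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[3] X. Chen, I. King, and M. R. Lyu. FROSH: FasteR Online Sketching Hashing. In *UAI*, 2017.

[4] X. Chen, H. Yang, S. Zhao, M. R. Lyu, and I. King. Making online sketching hashing even faster. arXiv:2010.04948, 2020.

[5] Y. Chen, C. Cheng, and J. Fan. Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Annals of Statistics*, 2021.

[6] Y. Chen, Y. Chi, and A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Transactions on Information Theory*, 2015.

[7] C. Cheng, Y. Wei, and Y. Chen. Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise. arXiv:2001.04620, 2020.

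[8] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 1970.

[9] M. Ghashami and A. Abdullah. Binary coding in stream. arXiv:1503.06271, 2015.

[10] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 2016.

[11] Z. Huang. Near optimal frequent directions for sketching dense and sparse matrices. *Journal of Machine Learning Research*, 2019.

[12] V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. arXiv:1408.4643, 2014.

[13] C. Leng, J. Wu, J. Cheng, X. Bai, and H. Lu. Online sketching hashing. In *CVPR*, 2015.

[14] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

[15] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

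[16] R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 2013.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[18] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. In *FOCS*, 2024.

[19] V. Sharan, P. Gopalan, and U. Wieder. Efficient anomaly detection via matrix sketching. In *NeurIPS*, 2018.

[20] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[21] V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

[22] D. P. Woodruff. Low rank approximation lower bounds in row-update streams. In *NIPS*, 2014.

[23] D. Xia and M. Yuan. Statistical inferences of linear forms for noisy matrix completion. *Journal of the Royal Statistical Society, Series B*, 2021.
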